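\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\MINMAX}{\textsc{Min-Max Dissatisfaction}}
\newcommand{\MINSUM}{\textsc{Min-Sum Dissatisfaction}}
\newcommand{\EM}{\textsc{Bipartite Exact Matching}}
\DeclareMathOperator{\dom}{dom}

\title{Complexity Dichotomies for Allocating Indivisible Items\\ with Individual Preference Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents who describe their preferences over indivisible items by directed acyclic graphs. The dissatisfaction of an agent is the number of items in her graph such that she receives neither the item nor a better one. Chiarelli et al.\ determined the complexity of minimizing the total and the maximum dissatisfaction for several particular classes of graphs. For an unbounded number of agents, we determine it for every class. The total dissatisfaction can be minimized in polynomial time if the transitive reduction of every graph in the class is an in-forest. The maximum dissatisfaction can be minimized in polynomial time if every graph in the class consists of an antichain, or of at most three items, placed above a chain. In all other cases the respective decision problem is NP-complete, already for copies of one fixed graph. For each fixed number of agents we classify the classes closed under suborders and disjoint unions; here the positive result for the maximum dissatisfaction uses randomization. We also minimize the total dissatisfaction in time $2^\beta$ times a polynomial, where $\beta$ is the number of branching vertices, and show that the base $2$ is optimal under the Strong Exponential Time Hypothesis. Finally, minimizing the maximum dissatisfaction is W[1]-hard in the number of agents even if the union of the graphs has treewidth one, which confirms a conjecture of Chiarelli et al.\ unless $\mathrm{FPT}=\mathrm{W}[1]$.
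\end{abstract}

\noindent\emph{Keywords:} fair division, partial order, preference graph, dissatisfaction, dichotomy

\section{Introduction}

How hard it is to divide indivisible items among agents depends on the language in which the agents state their preferences (see~\cite{survey} for a survey). Chiarelli, Dallard, Darmann, Lendl, Milani\v{c}, Mur\v{s}i\v{c}, Pferschy, and Piva\v{c}~\cite{CDD} proposed a purely ordinal language. Every agent submits a directed acyclic \emph{preference graph} on the items she wants, where an arc leads from a better item to a worse one. An item in this graph adds one unit to her \emph{dissatisfaction} unless she receives it or an item from which it can be reached. The problems {\MINSUM} and {\MINMAX} ask for an allocation with small total and small maximum dissatisfaction, respectively.

As an example, think of an institute that distributes equipment among its research groups. One group ranks three printers by speed and has no use for a slow one once it has a fast one. Its preference graph is a path. Another group wants a printer and a scanner, and a combined device would replace both. Its preference graph is an out-star with two leaves, which we call a \emph{fork}. We will see that the fork is the only source of hardness for the total dissatisfaction, while for the maximum dissatisfaction the boundary lies elsewhere.

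The results of~\cite{CDD} treat one graph class at a time. {\MINSUM} is polynomial-time solvable for disjoint unions of paths and NP-complete for out-trees. {\MINMAX} is polynomial-time solvable for paths and NP-complete for out-stars, for directed matchings, and for unions of two paths. Several cases are left open there, together with the general question of which graph structures are tractable.

\medskip
Our main contribution answers this question when the number $k$ of agents is part of the input. Call a graph \emph{fork-free} if no item is preferred to two incomparable items. Call it \emph{tame} if it consists of an antichain, or of at most three items, placed above a possibly empty chain. For an arbitrary class $\mathcal G$ of preference graphs we prove the following.
\begin{itemize}
\item {\MINSUM} is polynomial-time solvable on $\mathcal G$ if all graphs in $\mathcal G$ are fork-free, and NP-complete otherwise (Theorem~\ref{th:sum}).
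\item {\MINMAX} is polynomial-time solvable on $\mathcal G$ if all graphs in $\mathcal G$ are tame, and NP-complete otherwise (Theorem~\ref{th:max}).
\end{itemize}
No closure property of $\mathcal G$ is required, since every single graph that violates the condition already gives an NP-complete problem. For the maximum dissatisfaction we also locate the boundary for each value of the threshold $d$ separately (Theorem~\ref{th:threshold}). The two dichotomies contain Theorems~1, 7, 8, 11, and~13 and Corollary~12 of~\cite{CDD}.\footnote{Results of~\cite{CDD} are numbered as in the arXiv version.} They also show that the min-sum objective can be the harder of the two, because the fork is tame.

For each fixed $k\ge2$ we classify the \emph{closed} classes, that is, those closed under suborders and disjoint unions (Theorem~\ref{th:fixed}). We also strengthen the parameterized results. The algorithm of~\cite[Theorem~14]{CDD} for {\MINSUM} takes time $2^{O(\gamma^2)}N^{O(1)}$, where $N$ is the input size and $\gamma$ counts the vertices of in- or out-degree greater than one. Ours takes time $2^\beta N^{O(1)}$, where $\beta\le\gamma$ counts only the vertices of out-degree greater than one in the transitive reductions. Moreover, \cite[Theorem~17]{CDD} states that {\MINMAX} is fixed-parameter tractable in $d+k+t$, where $t$ is the treewidth of the union of the preference graphs. We show that $t$ can be dropped from this parameter and that $d$ cannot, unless $\mathrm{FPT}=\mathrm{W}[1]$.

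Tables~\ref{tab:classes} and~\ref{tab:parameters} summarize the results. They settle all three entries left open in the tables of~\cite{CDD}. One further question from that paper, on {\MINMAX} for directed matchings and more than two agents, is answered here only by a randomized algorithm, which is polynomial for each fixed $k$.

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|p{4.7cm}|p{4.3cm}|p{4.9cm}|}
\hline
Setting & \textsc{Min-Max Diss.} & \textsc{Min-Sum Diss.}\\ \hline
any class, $k$ unbounded & P if tame, else NPc (Thm~\ref{th:max}) & P if fork-free, else NPc (Thm~\ref{th:sum})\\ \hline
closed class, $k=2$ & RP if fork-free, else NPc (Thm~\ref{th:fixed}) & P if fork-free or if unions of out-stars, else NPc (Thm~\ref{th:fixed})\\ \hline
closed class, fixed $k\ge3$ & RP if fork-free, else NPc (Thm~\ref{th:fixed}) & P if fork-free, else NPc (Thm~\ref{th:fixed})\\ \hline\hline
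out-star, $k$ unbounded & NPc \cite{CDD} & NPc$^*$ (Thm~\ref{th:sum})\\ \hline
union of out-stars, $k=2$ & NPc$^*$ (Thm~\ref{th:two}) & P \cite{CDD}\\ \hline
union of out-stars, fixed $k\ge3$ & NPc (Thm~\ref{th:fixed}) & NPc$^*$ (Thm~\ref{th:fixed})\\ \hline
directed matching, fixed $k\ge3$ & RP$^*$ (Thm~\ref{th:exact}) & P \cite{CDD}\\ \hline
\end{tabular}
\caption{Classification by graph class. Each condition must hold for all graphs of the class, and unions are disjoint. ``NPc'' means NP-complete, and ``RP'' means randomized polynomial time with one-sided error. A star marks a question raised in~\cite{CDD}.}
\label{tab:classes}
\end{table}

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}
\hline
Parameter & \textsc{Min-Max Diss.} & \textsc{Min-Sum Diss.}\\ \hline
$\beta$ & NPc for $\beta=0$ \cite{CDD} & $2^\beta N^{O(1)}$ (Thm~\ref{th:beta})\\ \hline
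$k+\beta$ & randomized XP, W[1]-hard (Thms~\ref{th:beta}, \ref{th:W1}) & $2^\beta N^{O(1)}$ (Thm~\ref{th:beta})\\ \hline
$d$ & P for $d\le1$, NPc for $d=2$ (Thm~\ref{th:threshold}) & $2^dN^{O(1)}$ (Thm~\ref{th:d})\\ \hline
$d+k$ & $2^{kd}N^{O(1)}$ (Thm~\ref{th:d}) & $2^dN^{O(1)}$ (Thm~\ref{th:d})\\ \hline
$k+t$ & XP \cite{CDD}, W[1]-hard$^*$ (Thm~\ref{th:W1}) & FPT \cite{CDD}\\ \hline
\end{tabular}
\caption{Parameterized results. The bases in $2^\beta$ and $2^d$ are optimal under the Strong Exponential Time Hypothesis (Theorem~\ref{th:seth}).}
\label{tab:parameters}
\end{table}

\paragraph{Related work.}
The closest work is~\cite{CDD}, from which we take the model and two tools: max-profit flows, and auxiliary agents whose only role is to use up a pool of items. Two later papers~\cite{CGmax,CGsum} study the case in which all agents have the same graph on the same items. This is different from our isomorphic graphs, which may be placed on different items.

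The satisfaction of an agent with a fork-free graph is a laminar concave function and hence satisfies the gross substitutes condition. The positive half of Theorem~\ref{th:sum} can therefore also be derived from discrete convex analysis~\cite{Murota}. We give a direct flow formulation because the later sections build on it. The reduction for Theorem~\ref{th:threshold} is guided by Feder's observation~\cite{Feder} that constraints violating a matroid-like exchange property can be used to duplicate a variable. Our randomized algorithm relies on the exact matching problem of Papadimitriou and Yannakakis~\cite{PY} and its solution by Mulmuley, Vazirani, and Vazirani~\cite{MVV}. A recent preprint of Du~\cite{Du} claims a deterministic algorithm for the bipartite case. We do not use this claim; it would turn every ``RP'' in Table~\ref{tab:classes} into ``P''.

\bigskip
Section~\ref{sec:framework} fixes the notation. Sections~\ref{sec:sum} and~\ref{sec:max} prove the dichotomies for the total and the maximum dissatisfaction. Section~\ref{sec:fixed} deals with a fixed number of agents, and Section~\ref{sec:param} with parameterized complexity. Open questions are collected in Section~\ref{sec:conclusion}.

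\section{Formal framework}
\label{sec:framework}

Let $G$ be a directed acyclic graph. We write $u\succ v$ if $u\ne v$ and $G$ has a path from $u$ to $v$. Then $u$ is a \emph{predecessor} of $v$ and $v$ is a \emph{successor} of $u$. A vertex \emph{dominates} itself and its successors, and $\dom_G(S)$ is the set of vertices dominated by some vertex of $S\cap V(G)$. A \emph{source} has no predecessor and a \emph{sink} has no successor. Chains and antichains refer to the order $\succ$. A vertex of a set $U$ is \emph{minimal} (\emph{maximal}) in $U$ if it has no successor (predecessor) in $U$. An \emph{upper set} is a set of vertices that contains all predecessors of its members.

An \emph{out-star} consists of a root with arcs to zero or more leaves, and an \emph{in-star} is an out-star with all arcs reversed. A \emph{directed matching} is a disjoint union of arcs. An \emph{in-forest} is a directed acyclic graph with all out-degrees at most one.

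The \emph{transitive reduction} of $G$ has an arc $(u,v)$ whenever $u\succ v$ and there is no $w$ with $u\succ w\succ v$. It is a subgraph of $G$ and defines the same order. A vertex is \emph{branching} if it has at least two out-neighbors in the transitive reduction. Such out-neighbors are incomparable. Conversely, if there is no branching vertex, then the successors of each vertex form a chain. Thus $G$ is fork-free if and only if it has no branching vertex, that is, its transitive reduction is an in-forest.

We are given a set $K=\{1,\dots,k\}$ of agents, a set $V$ of $n$ items, and for each $i\in K$ a directed acyclic graph $G_i=(V_i,A_i)$ with $V_i\subseteq V$. An \emph{allocation} $\pi$ gives pairwise disjoint sets $\pi(i)\subseteq V_i$ to the agents, and we say that $i$ \emph{holds} the items of $\pi(i)$. Her \emph{satisfaction} is $|\dom_{G_i}(\pi(i))|$, and her \emph{dissatisfaction} is
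\[
\delta_\pi(i)=|V_i|-|\dom_{G_i}(\pi(i))|.
\]

\noindent{\MINSUM}:

\noindent\textbf{Input:} Agents $K$, items $V$, preference graphs $(G_i)_{i\in K}$, and an integer $d\ge0$.

\noindent\textbf{Question:} Does some allocation $\pi$ satisfy $\sum_{i\in K}\delta_\pi(i)\le d$?

\medskip
\noindent{\MINMAX}:

\noindent\textbf{Input:} Agents $K$, items $V$, preference graphs $(G_i)_{i\in K}$, and an integer $d\ge0$.

\noindent\textbf{Question:} Does some allocation $\pi$ satisfy $\delta_\pi(i)\le d$ for all $i\in K$?

\medskip
An allocation with the required property is a \emph{solution}. Both problems are in NP, so our NP-completeness proofs only address hardness. Graph classes are closed under isomorphism, and a problem \emph{on} a class $\mathcal G$ is its restriction to instances with all $G_i$ in $\mathcal G$. We denote the input size by $N$ and the sum of the numbers of branching vertices of the graphs $G_i$ by $\beta$. The treewidth of the undirected graph underlying the union of the $G_i$ is denoted by $t$. For parameterized complexity we refer to~\cite{book}.

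An item is \emph{private} if it occurs in only one preference graph. Given an allocation, the \emph{cost} of an item $v$ is the number of agents $i$ with $v\in V_i\setminus\dom_{G_i}(\pi(i))$. The costs add up to the total dissatisfaction. Agent $i$ \emph{needs} $v$ if $v\in V_i$ and she holds no predecessor of $v$ in $G_i$. We will often use that \emph{an item needed by two agents has cost at least one}.

Two of our reductions use the following extension of {\MINMAX}. Each agent has her own threshold $d_i$ with $0\le d_i\le|V_i|$. In addition, there is a set $Z$ of \emph{forbidden} items, which count for the dissatisfaction but may not be allocated.

\begin{lemma}\label{lem:guards}
An instance of the extended problem with $k$ agents can be transformed in polynomial time into an equivalent instance of {\MINMAX} with $k+2$ agents. The transformation only adds pairwise disjoint arcs on new items to the old and new agents' graphs, and the items of $Z$ as isolated vertices to the graph of one new agent.
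\end{lemma}

\begin{proof}
Let $d=\max_i d_i$. Two new agents $g$ and $g'$ get the same $2d$ disjoint arcs on new items. For each old agent $i$, add $d-d_i$ further \emph{padding} arcs on new items to both $G_i$ and $G_g$. Add the items of $Z$ to $G_g$ as isolated vertices.

The tails of the $2d$ common arcs are needed by $g$ and $g'$. In a solution they thus exhaust the thresholds of both agents, so $g$ holds $Z$ and the tails of all padding arcs. Hence agent $i$ has dissatisfaction at least $d-d_i$ on her padding arcs, and at most $d_i$ on her original graph.

Conversely, take a solution of the extended instance. Split the common tails evenly between $g$ and $g'$, and give each common head to the agent who does not hold its tail. Give $Z$ and the padding tails to $g$, and each padding head to the corresponding old agent. This is a solution with threshold $d$.
\end{proof}

\section{Forks and in-forests as preference graphs}
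\label{sec:sum}

In this section we classify {\MINSUM}. We begin with the algorithm, in a slightly more general form than is needed here.

A \emph{forest instance} specifies for each agent $i$ an in-forest $F_i$ on $V_i$ and two sets $R_i,W_i\subseteq V_i$. An allocation $\pi$ is \emph{admissible} if $R_i\subseteq\dom_{F_i}(\pi(i))$ for all $i$. The \emph{profit} of agent $i$ is $p_i(\pi)=|\dom_{F_i}(\pi(i))\setminus W_i|$.

\begin{lemma}\label{lem:flow}
Given a forest instance, one can in polynomial time find an admissible allocation of maximum total profit or decide that no allocation is admissible.
\end{lemma}

\begin{proof}
Build a network with a source $\sigma$, a sink $\tau$, a node for each item $v$, and a node $(i,v)$ for each $i\in K$ and $v\in V_i$. There are arcs of capacity one from $\sigma$ to $v$ and from $v$ to $(i,v)$. Two parallel arcs leave $(i,v)$. They end in $(i,v')$ if $v'$ is the out-neighbor of $v$ in $F_i$, and in $\tau$ if $v$ is a sink of $F_i$. One of them has capacity $n$. The other is \emph{marked for $i$}. It has capacity one, lower bound one if $v\in R_i$, and profit one if $v\notin W_i$. All other lower bounds and profits are zero.

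A feasible integral flow defines an allocation $\pi$, in which $i$ holds $v$ if the arc from $v$ to $(i,v)$ carries flow. The flow through $(i,v)$ is positive exactly if $v\in\dom_{F_i}(\pi(i))$. Hence $\pi$ is admissible, and the arcs marked for $i$ earn at most $p_i(\pi)$. Conversely, every admissible $\pi$ is defined by a feasible flow that uses a marked arc at every node $(i,v)$ it passes. For this flow the arcs marked for $i$ earn exactly $p_i(\pi)$. It thus suffices to compute an integral flow of maximum profit, which is possible in polynomial time~\cite[Chapter~12]{Schrijver}.
\end{proof}

The next lemma is the basis of our NP-hardness results for the total dissatisfaction. Its last two cases will be used in Section~\ref{sec:fixed}.

\begin{lemma}\label{lem:vc}
{\MINSUM} is NP-complete in each of the following cases:
\begin{enumerate}[(i)]
\item $k=3$, and every component of every $G_i$ is an out-star with at most two leaves;
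\item $k=2$, and every component is an out-star with at most two leaves or an in-star with two sources;
\item $k=2$, and every component is an out-star with at most two leaves or a path on three vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
We reduce from \textsc{Vertex Cover} in graphs of maximum degree three, which is NP-complete~\cite{GJS}. Let $H$ be such a graph.

For each vertex $u$ of $H$, create items $x_u,x'_u,y_u,z_u$ and three \emph{terminals} $w_u^1,w_u^2,w_u^3$. The graph $G_1$ contains the fork with root $x_u$ and leaves $w_u^1,y_u$, the fork with root $x'_u$ and leaves $w_u^2,w_u^3$, and the isolated vertex $z_u$. The graph $G_2$ contains the arcs $(x_u,z_u)$ and $(x'_u,y_u)$.

Each edge of $H$ reserves one terminal at each of its ends, and no terminal is reserved twice. For an edge with terminals $w,w'$ we add the following gadget, in which $a,b,f,f'$ are new items.
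\begin{enumerate}[(i)]
\item $G_2$ gets the arc $(a,w)$ and $G_3$ gets the arc $(a,w')$.
\item $G_1$ gets the arcs $(a,f),(b,f)$. The graph $G_2$ gets the arcs $(a,w),(b,w')$ and the isolated vertex $f$.
\item $G_1$ gets the arcs $(a,b),(b,f)$ and the isolated vertex $f'$. The graph $G_2$ gets the arcs $(a,w),(a,f'),(b,w')$ and the isolated vertex $f$.
\end{enumerate}
Let $c=1$ in case (i) and $c=2$ otherwise. We claim that the minimum total dissatisfaction is
\begin{equation}\label{eq:vc}
2|V(H)|+c|E(H)|+\operatorname{vc}(H),
\end{equation}
where $\operatorname{vc}(H)$ is the minimum size of a vertex cover.

Consider any allocation, and call $u$ \emph{active} if agent~1 holds $x_u$ or $x'_u$. Agents 1 and 2 both need $x_u$ and $x'_u$. If agent~1 holds $x_u$, then both need $z_u$. If she holds $x'_u$ but not $x_u$, then both need $y_u$. So these four items cost at least $2$, and at least $3$ if $u$ is active. If $u$ is not active, then agent~1 needs all its terminals.

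Next, the items of an edge gadget, including $w$ and $w'$, cost at least $c$, and at least $c+1$ if neither end of the edge is active.
\begin{enumerate}[(i)]
\item Agents 2 and 3 both need $a$. One of them does not hold $a$ and therefore needs a terminal.
\item Both agents need $a$ and $b$. If agent~1 holds neither, then both need $f$. Otherwise agent~2 needs a terminal.
\item Both agents need $a$. If agent~1 holds $a$, then both need $f'$, and agent~2 needs $w$. Otherwise both need $b$. In that case, either agent~1 holds $b$ and agent~2 needs $w'$, or both need $f$.
\end{enumerate}
The active vertices, together with one end of each edge that has no active end, form a vertex cover. Hence~\eqref{eq:vc} is a lower bound.

For the converse, let $C$ be a minimum vertex cover. If $u\in C$, give $x_u,x'_u,z_u$ to agent~1 and $y_u$ to agent~2. These items cost $3$, and agent~1 dominates all terminals of $u$. If $u\notin C$, give $y_u,z_u$ to agent~1 and $x_u,x'_u$ to agent~2, at cost $2$. Unreserved terminals go to agent~1. In an edge gadget, suppose first that $w$ belongs to a vertex of $C$. Then we use the following bundles, listed in the order of the agents:
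\[
\text{(i) }\{w'\},\{w\},\{a\};\qquad
\text{(ii) }\{a,w'\},\{b,f,w\};\qquad
\text{(iii) }\{a,f',w'\},\{b,f,w\}.
\]
Otherwise $w'$ belongs to a vertex of $C$. Cases (i) and (ii) are then symmetric, and in case (iii) we use $\{b,f',w\},\{a,f,w'\}$. Each time the gadget costs exactly $c$, so~\eqref{eq:vc} is attained.
\end{proof}

We now move the hardness into an arbitrary graph with a branching vertex.

\begin{theorem}\label{th:sum}
Let $\mathcal G$ be any class of directed acyclic graphs. If all graphs in $\mathcal G$ are fork-free, then {\MINSUM} on $\mathcal G$ can be solved in polynomial time. Otherwise it is NP-complete. In fact, for every fixed graph $P$ that is not fork-free, the problem is NP-complete even if each $G_i$ is isomorphic to $P$.
\end{theorem}

\begin{proof}
For fork-free graphs, apply Lemma~\ref{lem:flow} with the transitive reductions as the in-forests $F_i$ and with $R_i=W_i=\emptyset$.

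For the hardness part, take an instance from Lemma~\ref{lem:vc}(i). Replace every agent by one agent for each component of her graph, and add private leaves until every graph is a fork. Neither step changes the minimum total dissatisfaction. Hence the problem is NP-complete if all graphs are forks. Let $\mathcal I$ be such an instance, with $k$ agents and maximum total satisfaction $s$.

Let $a$ be a branching vertex of $P$ with out-neighbors $b,c$ in the transitive reduction, and put $R=\dom_P(\{a\})\setminus\{a,b,c\}$. By the choice of $b$ and $c$, no vertex of $R$ dominates $a$, $b$, or $c$. Let $\mu$ be the largest number of vertices dominated by a single vertex of $P$, and let $Z$ be a set of $|V(P)|$ new items. We construct an instance $\mathcal I'$ as follows.
\begin{itemize}
\item Each agent of $\mathcal I$ gets a copy of $P$. The root and the leaves of her fork take the positions $a,b,c$. The positions in $R$ are filled with new private items, and all other positions with distinct items of $Z$.
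\item For each $z\in Z$ there is a new agent. Her graph is a copy of $P$ on the vertex set $Z$ in which $z$ dominates $\mu$ vertices.
\end{itemize}
We claim that the maximum total satisfaction in $\mathcal I'$ is $s+k|R|+\mu|Z|$. To reach this value, extend an optimal allocation of $\mathcal I$ by giving all new private items to their agents and each $z\in Z$ to its new agent.

For the upper bound, take any allocation of $\mathcal I'$ and withdraw all items of $Z$. This lowers the total satisfaction by at most $\mu|Z|$. Afterwards the new agents hold nothing, and each old agent holds only items in positions dominated by $a$. Her satisfaction is therefore at most $|R|$ plus her satisfaction in the original fork. This proves the claim. Since total satisfaction and total dissatisfaction add up to $\sum_i|V_i|$, the theorem follows.
\end{proof}

\section{Upper sets and tame preference graphs}
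\label{sec:max}

For {\MINMAX} it is useful to view the threshold as a hitting condition. The items that an agent does not dominate form an upper set disjoint from her bundle. Conversely, she dominates no item of an upper set disjoint from her bundle. Removing a minimal vertex from an upper set leaves an upper set. Therefore
\begin{equation}\label{eq:hit}
\delta_\pi(i)\le d\quad\Longleftrightarrow\quad \pi(i)\text{ meets every upper set of $G_i$ of size $d+1$.}
\end{equation}

\begin{definition}
Let $d\ge2$. A \emph{$d$-obstruction} of a graph is an upper set of size $d+2$ that has at least two minimal vertices and is not an antichain.
\end{definition}

\begin{lemma}\label{lem:upper}
Let $d\ge2$ and let $G$ have no $d$-obstruction. If $G$ has more than one upper set of size $d+1$, then its upper sets of size $d+1$ are exactly the sets of $d+1$ sources.
\end{lemma}

\begin{proof}
Every set of sources is an upper set. Conversely, let $U$ be an upper set of size $d+1$ and let $U'$ be another one. Choose $a$ minimal in $U\setminus U'$ and $b$ maximal in $U'\setminus U$. All predecessors of $b$ lie in $U'$, and hence in $U$. So $Q=U\cup\{b\}$ is an upper set of size $d+2$.

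The vertex $b$ has no successor in $U$, since $U$ is an upper set that does not contain $b$. For the same reason $a$ has no successor in $U'$, and by its choice it has none in $U\setminus U'$. Thus $a$ and $b$ are distinct minimal vertices of $Q$. As $Q$ is not a $d$-obstruction, it is an antichain. An upper set that is an antichain consists of sources.
\end{proof}

This gives a dichotomy for every value of the threshold.

\begin{theorem}\label{th:threshold}
\begin{enumerate}[(a)]
\item {\MINMAX} can be solved in polynomial time on all instances in which $d\le1$, or $d\ge2$ and no $G_i$ has a $d$-obstruction.
\item Let $d\ge2$ and let $P$ be a fixed graph with a $d$-obstruction. Then {\MINMAX} with threshold $d$ is NP-complete, even if each $G_i$ is isomorphic to $P$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose that $d\le1$. For each $i\in K$ and $v\in V_i$, introduce a Boolean variable stating that $i$ holds $v$. Disjointness of the bundles is expressed by clauses with two literals, and condition~\eqref{eq:hit} by clauses with at most two literals. So we obtain an instance of $2$-SAT.

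Now let $d\ge2$. By~\eqref{eq:hit} and Lemma~\ref{lem:upper}, the requirement of agent $i$ has the form $|\pi(i)\cap T_i|\ge r_i$, as follows. If $|V_i|\le d$, take $T_i=\emptyset$ and $r_i=0$. If $G_i$ has at least $d+1$ sources, let $T_i$ be the set of sources and $r_i=|T_i|-d$. In the remaining case there is exactly one upper set $T_i$ of size $d+1$, formed by the first $d+1$ vertices of a topological order, and $r_i=1$. Take $r_i$ copies of each agent $i$ and join them to the items of $T_i$. A solution exists if and only if this bipartite graph has a matching that covers all copies.

(b) Let $Q$ be a $d$-obstruction of $P$, let $Y$ be the set of its minimal vertices, and let $X=Q\setminus Y$. Then $|Y|\ge2$, $X\ne\emptyset$, and $|Q|\ge4$.

Every agent will have a copy of $P$ in which all positions outside $Q$ carry private items. We may assume that she holds these items. They dominate nothing in $Q$, since $Q$ is an upper set. Her dissatisfaction is thus at most $d=|Q|-2$ if and only if she dominates at least two positions of $Q$. This means that
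\begin{equation}\label{eq:content}
\text{she holds an item in a position of $X$, or two items in positions of $Y$.}
\end{equation}

We reduce from $3$-SAT with three literals per clause and exactly two occurrences of each literal, which is NP-complete~\cite{BKS}. Create one item for each variable, one item for each occurrence of a literal in a clause, and a set $Z$ of $|Q|$ further items. The agents are listed below. All positions of $Q$ that are not mentioned are filled with distinct items of $Z$.
\begin{itemize}
\item For each $z\in Z$, a \emph{blocking agent} has $z$ in a position of $X$.
\item For each literal, a \emph{literal agent} has the item of its variable in a position of $X$ and its two occurrence items in positions of $Y$.
\item For each clause, a \emph{clause agent} has a new private item in a position of $Y$ and the three occurrence items of the clause in three other positions of $Q$.
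\end{itemize}

Suppose that the formula has a satisfying assignment. Give each $z\in Z$ to its blocking agent. The agent of each true literal gets the variable item, and the agent of each false literal gets her two occurrence items. Each clause agent gets her private item and an occurrence of a true literal. Then~\eqref{eq:content} holds for everybody.

Conversely, consider a solution. Each of the $|Z|$ blocking agents holds an item of $Z$, so nobody else does. At most one of two complementary literal agents holds their variable item. Choose an assignment that makes a literal true whenever its agent holds this item. By~\eqref{eq:content}, each clause agent holds an occurrence of some literal of her clause. The agent of this literal then lacks one of her two occurrence items, so she holds the variable item. Hence the literal is true and the clause is satisfied.
\end{proof}

It remains to identify the graphs that have no obstruction for any threshold.

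\begin{definition}
A directed acyclic graph is \emph{tame} if its vertex set can be partitioned into two possibly empty sets $Q$ and $C$ such that
\begin{itemize}
\item $C$ is a chain, and $u\succ v$ for all $u\in Q$ and $v\in C$, and
\item $Q$ is an antichain or $|Q|\le3$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:max}
Let $\mathcal G$ be any class of directed acyclic graphs. If all graphs in $\mathcal G$ are tame, then {\MINMAX} on $\mathcal G$ can be solved in polynomial time. Otherwise it is NP-complete. In fact, for every fixed graph $P$ that is not tame, the problem is NP-complete even if each $G_i$ is isomorphic to $P$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:threshold}, it suffices to show that a graph $G$ is tame if and only if it has no $d$-obstruction for any $d\ge2$.

Let $G$ be tame with partition $Q,C$, and let $U$ be an upper set with at least two minimal vertices. If $U$ met $C$, then the last vertex of the chain $U\cap C$ would be the only minimal vertex of $U$. So $U\subseteq Q$. Hence $U$ is an antichain or has at most three vertices, and it is not an obstruction.

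Now let $G$ be a graph that is not tame. As long as some remaining vertex is dominated by all remaining vertices, remove it. The removed vertices form a chain $C$ below the set $Q$ of remaining vertices, and $Q$ is an upper set. Since $G$ is not tame, $|Q|\ge4$ and $Q$ is not an antichain. If $Q$ had only one minimal vertex, that vertex would have been removed. Thus $Q$ is a $(|Q|-2)$-obstruction.
\end{proof}

\begin{remark}
The out-star with three leaves and the directed matching with two arcs both have a $2$-obstruction. So the hardness results of~\cite[Theorems~1, 8, and~13]{CDD} already hold with four items per agent and $d=2$. Three items per agent never suffice unless $\mathrm{P}=\mathrm{NP}$, because every graph with at most three vertices is tame. In particular, if all preference graphs are forks, then {\MINMAX} is polynomial-time solvable while {\MINSUM} is NP-complete.
\end{remark}

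\section{A fixed number of agents}
\label{sec:fixed}

The dichotomies above use many agents with small graphs. We now fix $k$ and allow graphs with many components. For the maximum dissatisfaction, forks then cause hardness already for two agents. The first half of the proof adapts the classical reduction from \textsc{Clique} to knapsack problems with precedence constraints (see~\cite{JN}).

\begin{theorem}\label{th:two}
{\MINMAX} is NP-complete, even if $k=2$, both graphs contain all items, and every component is an out-star with at most two leaves.
\end{theorem}

\begin{proof}
Let $(H,q)$ be an instance of \textsc{Clique}, where $H$ has $\nu$ vertices and $m$ edges. We may assume that $2\le q\le\nu$ and $\binom q2\le m$. Put $L=m+1$, $M=L\nu+m$, and $T=Lq+\binom q2\le M$.

We first build an auxiliary directed graph $D$. For each vertex $u$ of $H$ it has a directed cycle $C_u$ with $L$ nodes. For each edge $uv$ it has an \emph{edge node} with one arc into $C_u$ and one arc into $C_v$. All these arcs get distinct heads, which is possible as $L>m$. So far there are $M$ nodes. Add directed cycles $C'$ and $C''$ with $2M-T$ and $M+T$ nodes, and one arc from $C''$ to $C'$. Then $D$ has $4M$ nodes, and all in- and out-degrees are at most two.

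Call a set of nodes \emph{out-closed} if no arc leaves it. Such a set contains each of the cycles entirely or not at all. We claim that $D$ has an out-closed set of size $2M$ if and only if $H$ has a clique of size $q$. A clique yields such a set, consisting of $C'$, the cycles of its vertices, and the nodes of its edges. Conversely, an out-closed set of size $2M$ avoids $C''$, as it would otherwise contain the $3M$ nodes of $C'\cup C''$. It contains $C'$, as it would otherwise have at most $M$ nodes. So it has $T$ further nodes. Since $\binom q2\le m<L$, these form exactly $q$ cycles $C_u$ and $\binom q2$ edge nodes. All these edges join two of the $q$ chosen vertices, which therefore form a clique.

The items are the nodes and the arcs of $D$. In $G_1$ each node is the root of an out-star whose leaves are the arcs entering it. In $G_2$ its leaves are the arcs leaving it. Let $d=2M$.

Both agents need all $4M$ nodes. So in a solution each agent holds exactly $2M$ nodes, and every arc has cost zero. Let $X$ be the set of nodes held by agent~1. An arc leaving $X$ would be needed by both agents, so $X$ is out-closed.

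Conversely, let $X$ be out-closed with $|X|=2M$. Give agent~1 the nodes in $X$ and the arcs with tail outside $X$, and give all other items to agent~2. Both agents dominate all arcs, and each has dissatisfaction $2M$.
\end{proof}

Without forks, the problem turns out to be a matching problem with an exact weight constraint.

\medskip
\noindent{\EM}:

\noindent\textbf{Input:} A bipartite graph with red and blue edges, and an integer $\rho$.

\noindent\textbf{Question:} Is there a perfect matching with exactly $\rho$ red edges?

\medskip
This problem belongs to RP~\cite{MVV}: a randomized polynomial-time algorithm rejects all no-instances and accepts each yes-instance with probability at least $1/2$.

\begin{lemma}\label{lem:exact}
Given a forest instance and integers $b_1,\dots,b_k$, one can construct in time $(n+1)^{O(k)}$ a list of instances of {\EM} with the following property. The list contains a yes-instance if and only if some admissible allocation $\pi$ has $p_i(\pi)\ge b_i$ for all $i$.
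\end{lemma}

\begin{proof}
Take the network from the proof of Lemma~\ref{lem:flow}, and add an arc of capacity $n$ from $\tau$ to $\sigma$. Give weight $(n+1)^{i-1}$ to each arc of profit one that is marked for $i$, and weight zero to all other arcs. The arcs marked for one agent earn at most $n$. Hence the required allocation exists if and only if some feasible integral circulation has weight $\sum_i c_i(n+1)^{i-1}$ for integers $c_i$ with $\max\{b_i,0\}\le c_i\le n$. There are at most $(n+1)^k$ such target weights.

Replace each arc of capacity $n$ by $n$ parallel arcs of capacity one, and let $E$ be the resulting set of arcs. Form a bipartite graph with vertices $e',e''$ for each $e\in E$. If the head of $e$ is the tail of $f$, join $e'$ to $f''$ by an edge with the weight of $e$. If $e$ has lower bound zero, join $e'$ to $e''$ by an edge of weight zero.

A perfect matching is a permutation of $E$. The arcs that it does not fix decompose into closed walks and include all arcs with lower bound one. They thus form a feasible circulation of the same weight. Conversely, every feasible integral circulation arises in this way, by pairing its entering and leaving arcs at each node.

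Finally, color the edges of weight zero blue. Replace each edge of weight $w\ge1$ by a path with $2w-1$ edges, colored alternately red and blue and starting with red. The graph remains bipartite, and perfect matchings of weight $\rho$ correspond to perfect matchings with $\rho$ red edges. The list contains this graph once for each target weight.
\end{proof}

\begin{theorem}\label{th:exact}
For every fixed $k$, {\MINMAX} on fork-free graphs belongs to RP and is polynomial-time Turing reducible to {\EM}. Conversely, for every fixed $k\ge7$, {\EM} is polynomial-time reducible to {\MINMAX} on fork-free graphs with $k$ agents.
\end{theorem}

\begin{proof}
For the first statement, apply Lemma~\ref{lem:exact} to the transitive reductions, with $R_i=W_i=\emptyset$ and $b_i=|V_i|-d$.

For the converse, consider a bipartite graph with sides $A$ and $B$ of size $\nu$ and without isolated vertices. Let it have $m_1$ red and $m_2$ blue edges, and put $m=m_1+m_2$. We may assume that $0\le\rho\le m_1$ and $0\le\nu-\rho\le m_2$. We construct an instance of the extended problem of Lemma~\ref{lem:guards} with five agents. That lemma then gives seven agents with fork-free graphs, and any further agent gets a single private item.

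For each edge $e$, create an \emph{$A$-item} $a_e$ and a \emph{$B$-item} $b_e$. A \emph{selector} on a nonempty set $S$ of items is an in-star whose sources are the items of $S$ and whose sink is a new forbidden item.
\begin{itemize}
\item Agent~1 has the arcs $(b_e,a_e)$ for the red edges $e$, and agent~2 has those for the blue edges.
\item For each $u\in A$, agent~3 has a selector on $\{a_e: u\in e\}$.
\item For each $u\in B$ with incident edges $e_1,\dots,e_h$ and each $1\le j<h$, there is a selector on $\{b_{e_j},b_{e_{j+1}}\}$. It belongs to agent~4 if $j$ is odd, and to agent~5 otherwise.
\end{itemize}
Choose the thresholds so that agent~1 requires satisfaction $m_1+\rho$, agent~2 requires $m_2+\nu-\rho$, and each other agent requires twice the number of her selectors.

Consider a solution. The satisfaction of each of the agents 3, 4, 5 is the number of items she holds plus the number of her selectors in which she holds an item. So she holds at least as many items as she has selectors, and in case of equality exactly one in each selector. Thus agents 1 and 2 together hold at most $m-\nu$ of the $A$-items and at most $\nu$ of the $B$-items. Their total satisfaction is at most $(m-\nu)+2\nu$, which equals their total requirement.

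Hence all these bounds are tight. Every $A$-item and every $B$-item is allocated, and exactly one item is taken for each selector. Agents 1 and 2 hold $m$ items and never both ends of an arc, so they hold exactly one end of each arc. Let $M$ be the set of edges $e$ for which they hold $b_e$. At $u\in B$, the selectors use all but one of the $B$-items. At $u\in A$, the selector uses exactly one $A$-item, and $a_e$ is used by a selector exactly if $e\in M$. So $M$ is a perfect matching. Agent~1 has satisfaction exactly $m_1+\rho$, so $M$ has $\rho$ red edges.

Conversely, let $M$ be a perfect matching with $\rho$ red edges. For $e\in M$, give $b_e$ to the owner of the arc $(b_e,a_e)$ and $a_e$ to agent~3. For $e\notin M$, give $a_e$ to the owner of the arc. If $e_g$ is the matching edge at $u\in B$, then the $j$-th selector at $u$ takes $b_{e_j}$ for $j<g$ and $b_{e_{j+1}}$ for $j\ge g$. All requirements are met.
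\end{proof}

We can now state the classification. A class $\mathcal G$ is \emph{closed} if it is closed under disjoint unions and has the following property: with a graph $G$, it contains every directed acyclic graph whose order is isomorphic to the restriction of the order of $G$ to a set of vertices. We use one result of~\cite{CDD}, namely Theorem~6: for $k=2$, {\MINSUM} is polynomial-time solvable if both graphs are disjoint unions of out-stars.

\begin{theorem}\label{th:fixed}
Let $\mathcal G$ be a closed class and let $k\ge2$ be fixed.
\begin{enumerate}[(a)]
\item {\MINSUM} on $\mathcal G$ with $k$ agents can be solved in polynomial time if all graphs in $\mathcal G$ are fork-free, or if $k=2$ and all graphs in $\mathcal G$ are disjoint unions of out-stars. Otherwise it is NP-complete.
\item {\MINMAX} on $\mathcal G$ with $k$ agents belongs to RP if all graphs in $\mathcal G$ are fork-free. Otherwise it is NP-complete.
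\end{enumerate}
\end{theorem}

\begin{proof}
The positive statements follow from Theorems~\ref{th:sum} and~\ref{th:exact} and from the result just quoted.

Suppose that some graph in $\mathcal G$ is not fork-free. Then $\mathcal G$ contains the fork, and hence all disjoint unions of out-stars with at most two leaves. Adding agents with a single private item changes neither problem. So Theorem~\ref{th:two} gives (b), and Lemma~\ref{lem:vc}(i) gives (a) for $k\ge3$.

Finally, let $k=2$, and let $G\in\mathcal G$ not be a disjoint union of out-stars. If $G$ has a path on three vertices, then this path belongs to $\mathcal G$ and Lemma~\ref{lem:vc}(iii) applies. Otherwise some vertex of $G$ has two in-neighbors, and they are incomparable. Then the in-star with two sources belongs to $\mathcal G$, and Lemma~\ref{lem:vc}(ii) applies.
\end{proof}

\section{Parameterized algorithms}
\label{sec:param}

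Theorem~\ref{th:sum} suggests measuring an instance by its number $\beta$ of branching vertices. One bit of information per branching vertex is enough to return to in-forests.

\begin{theorem}\label{th:beta}
{\MINSUM} can be solved in time $2^\beta N^{O(1)}$. {\MINMAX} can be solved by a randomized algorithm with one-sided error in time $2^\beta(n+1)^{O(k)}N^{O(1)}$.
\end{theorem}

\begin{proof}
Replace each $G_i$ by its transitive reduction. Let $B_i$ be its set of branching vertices, and let $F_i$ be the in-forest obtained by deleting all arcs with tail in $B_i$. We enumerate the $2^\beta$ choices of subsets $D_i\subseteq B_i$, $i\in K$. For each choice, let $W_i$ be the set of vertices that have a predecessor from $D_i$ in $G_i$, and put $R_i=D_i\setminus W_i$. This defines a forest instance.

Let $\pi$ be admissible for this instance. Every vertex of $W_i$ has a predecessor that is maximal in $D_i$. This predecessor lies in $R_i$ and is thus dominated by $\pi(i)$. Therefore
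\begin{equation}\label{eq:incl}
W_i\cup\dom_{F_i}(\pi(i))\subseteq\dom_{G_i}(\pi(i)),
\end{equation}
and the satisfaction of agent $i$ is at least $|W_i|+p_i(\pi)$.

Conversely, let $\pi$ be any allocation, and consider the choice $D_i=B_i\cap\dom_{G_i}(\pi(i))$. Take a path in $G_i$ from an item of $\pi(i)$ to a vertex $v$. If the path uses an arc with tail in $B_i$, then this tail lies in $D_i$, so $v\in W_i$. Otherwise the path lies in $F_i$. This proves the reverse inclusion in~\eqref{eq:incl}. In particular $R_i\subseteq\dom_{F_i}(\pi(i))$, so $\pi$ is admissible, and agent $i$ has satisfaction exactly $|W_i|+p_i(\pi)$.

The maximum total satisfaction is thus the maximum of $\sum_i(|W_i|+p_i(\pi))$ over all choices and all admissible $\pi$. It can be computed with Lemma~\ref{lem:flow}. For {\MINMAX}, apply Lemma~\ref{lem:exact} to each choice with $b_i=|V_i|-d-|W_i|$, and run the algorithm of~\cite{MVV} on each resulting instance.
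\end{proof}

The threshold can be exploited without any assumption on the graphs.

\begin{theorem}\label{th:d}
{\MINSUM} can be solved in time $2^dN^{O(1)}$, and {\MINMAX} in time $2^{kd}N^{O(1)}$.
\end{theorem}

\begin{proof}
We use a search tree. Each node stores an upper set $U_i$ of every $G_i$ and stands for the solutions in which each agent $i$ dominates no item of $U_i$. At the root all $U_i$ are empty. A node is discarded if $\sum_i|U_i|>d$ (for the first problem) or $\max_i|U_i|>d$ (for the second).

Otherwise, let $S_i$ be the set of sources of $G_i-U_i$. If the sets $S_i$ are pairwise disjoint, then $\pi(i)=S_i$ is a solution, since it dominates all of $V_i\setminus U_i$. If not, choose $v\in S_i\cap S_j$ with $i\ne j$. All predecessors of $v$ in $G_i$ lie in $U_i$, and likewise for $j$. So in each solution represented by the node, both $i$ and $j$ need $v$, and one of them does not dominate it. We create two children, adding $v$ to $U_i$ in one and to $U_j$ in the other. The sets remain upper sets. The depth of the tree is at most $d+1$ for the first problem and at most $kd+1$ for the second.
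\end{proof}

Next we show that the two bases for {\MINSUM} are best possible under the Strong Exponential Time Hypothesis (SETH). This hypothesis implies that, for every $\varepsilon>0$, there is no algorithm with running time $(2-\varepsilon)^\nu$ times a polynomial for CNF-SAT with $\nu$ variables, nor for \textsc{Hitting Set} with $\nu$ elements~\cite{CNF}. The second reduction below is a variant of the one in~\cite[Theorem~3]{CDD}.

\begin{theorem}\label{th:seth}
Assume SETH and let $\varepsilon>0$. Then {\MINSUM} can be solved neither in time $(2-\varepsilon)^\beta N^{O(1)}$ nor in time $(2-\varepsilon)^dN^{O(1)}$, even if $k=2$.
\end{theorem}

\begin{proof}
Let $\mathcal S$ be a family of nonempty subsets of a set $X$ of size $\nu$. Create items $x$ and $z_x$ for each $x\in X$, and an item $S$ for each $S\in\mathcal S$. The graph $G_1$ has the arcs $(x,S)$ for $x\in S$ and the isolated vertices $z_x$. The graph $G_2$ has the arcs $(x,z_x)$ and the isolated vertices $S$. Then $\beta\le\nu$.

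Let $Y\subseteq X$ be the set of elements held by agent~1. Both agents need every $x\in X$, every $z_x$ with $x\in Y$, and every $S$ disjoint from $Y$. Adding to $Y$ one element of each such $S$ gives a hitting set. So the total dissatisfaction is at least $\nu$ plus the minimum size of a hitting set. This value is attained if agent~1 gets a minimum hitting set and all $z_x$, and agent~2 gets the remaining items. The first claim follows.

For the second claim, take a CNF formula with $\nu$ variables. Both graphs contain an item for each variable and for each clause. There is an arc from a variable to a clause in $G_1$ if the variable occurs there positively, and in $G_2$ if it occurs there negatively. Let $d=\nu$.

Every variable item costs at least one. In a solution, therefore, every variable item is allocated and no clause item is needed by both agents. Setting exactly the variables of agent~1 to true satisfies the formula. Conversely, given a satisfying assignment, give the true variables to agent~1 and the false ones to agent~2. Each clause item is then needed by at most one agent and can be given to her.
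\end{proof}

In~\cite{CDD} it is conjectured that {\MINMAX} is not fixed-parameter tractable in $k+t$. We prove W[1]-hardness in a very restricted case, which also shows that the problem is W[1]-hard in $k+\beta$.

\begin{theorem}\label{th:W1}
{\MINMAX} is W[1]-hard with respect to $k$, even if every $G_i$ is a directed matching and the undirected graph underlying their union is a disjoint union of paths. In particular, this holds for $t=1$ and $\beta=\gamma=0$.
\end{theorem}

\begin{proof}
In \textsc{Unary Bin Packing} we are given $m$ positive integers and a capacity $C$, all in unary, and ask whether the integers fit into $\kappa$ bins of capacity $C$. This problem is W[1]-hard with respect to $\kappa$~\cite{JKMS}. We may assume that $\kappa\ge3$ and, after adding ones, that the sum $A$ of the integers equals $\kappa C$. We construct an instance with individual thresholds, no forbidden items, and $\kappa+2$ agents. Lemma~\ref{lem:guards} then completes the reduction, since it preserves both restrictions on the graphs.

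There are \emph{bin agents} $1,\dots,\kappa$ and two \emph{link agents}, called odd and even. For each of the $m$ integers $a$ we create a separate path of items. It contains \emph{stops} $u_1,\dots,u_\kappa$ from left to right. Between $u_j$ and $u_{j+1}$ lies \emph{segment $j$}, which consists of new items in the order
\[
s_0,\ r_1,\ s_1,\ r_2,\ \dots,\ r_a,\ s_a.
\]
For $1\le h\le a$, the arc $(r_h,s_{h-1})$ belongs to bin agent $j+1$ and the arc $(r_h,s_h)$ to bin agent $j$. The arcs $(s_0,u_j)$ and $(s_a,u_{j+1})$ belong to the link agent with the parity of $j$. Every agent's graph is a directed matching. The thresholds are $C$ for bin agents $1$ and $\kappa$, and $A+C$ for the other bin agents. The threshold of a link agent is the total number of segments of her parity.

We may assume that no agent holds both ends of one of her arcs. An arc \emph{takes} an item if the owner of the arc holds that end of it. Thus an arc causes dissatisfaction $0$, $1$, or $2$ according to whether it takes its tail, its head, or nothing. Each item is taken by at most one arc.

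A path is in \emph{state $g$} if all arcs to the left of $u_g$ take their left ends and all arcs to the right of $u_g$ take their right ends. In this state every segment causes dissatisfaction $1$ to its link agent. Segment $j$ also causes dissatisfaction $a$ to bin agent $j+1$ if $j<g$, and to bin agent $j$ if $j\ge g$. In total, the path contributes $a$ to each of the bin agents $2,\dots,\kappa-1$, and a further $a$ to bin agent $g$. Interpreting state $g$ as putting $a$ into bin $g$, we see that the feasible packings correspond exactly to the solutions in which every path is in some state.

It remains to show that every solution is of this form. Give weight $\lambda_i=2$ to each bin agent and $\lambda_i=1$ to each link agent. Give price $3$ to the items $r_h$, price $1$ to the items $s_h$, and price $0$ to the stops. For an arc, consider its weighted dissatisfaction plus the price of the item it takes, if any. According to whether the arc takes its tail, its head, or nothing, this quantity is $3,3,4$ for a bin agent and $1,1,2$ for a link agent. So it is at least the price of the tail, with equality exactly if the arc takes an item.

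The arcs of a segment have total tail price $6a+2$, and its items have total price $4a+1$. Summing over all segments gives
\[
\sum_i\lambda_i\,\delta_\pi(i)\ \ge\ (\kappa-1)(2A+m),
\]
with equality only if every arc takes an item and every item of positive price is taken. On the other hand, the weighted sum of the thresholds is
\[
2\bigl(\kappa C+(\kappa-2)A\bigr)+(\kappa-1)m=(\kappa-1)(2A+m).
\]
Hence equality holds for every solution. Each path has one more item than it has arcs, so exactly one of its items is not taken, and this item is a stop $u_g$. Moving away from $u_g$ in both directions, each arc is forced to take its end farther from $u_g$. Thus the path is in state $g$.
\end{proof}

\begin{remark}
It is also asked in~\cite{CDD} whether treewidth can be replaced by clique-width. For the undirected graph underlying the union of the preference graphs, the answer is negative unless $\mathrm{P}=\mathrm{NP}$. Take an instance with two agents from Lemma~\ref{lem:vc}(ii) or Theorem~\ref{th:two}. Add a third agent whose graph is a transitive tournament on all items and one new private item, which is its source. The answer does not change, and the undirected graph becomes complete, so its clique-width is two.
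\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For an unbounded number of agents, the complexity of both dissatisfaction problems is now known for every class of preference graphs. Unless $\mathrm{P}=\mathrm{NP}$, the tractable classes are those of fork-free graphs for the total dissatisfaction, and those of tame graphs for the maximum dissatisfaction. Neither condition implies the other. For a fixed number of agents and closed classes, forks separate the hard cases from those solvable in (randomized) polynomial time. The only exception is the case of two agents, disjoint unions of out-stars, and the min-sum objective.

Some questions remain. Is there a deterministic polynomial-time algorithm for {\MINMAX} on directed matchings for each fixed $k\ge3$? By Theorem~\ref{th:exact}, such an algorithm for all fork-free graphs and $k\ge7$ exists if and only if {\EM} is in P, but directed matchings may be easier. Does this equivalence extend to fewer than seven agents? Finally, what is the classification for fixed $k$ if the class is not closed, for example if all components are copies of one given graph?

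\end{document}
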